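# Sample Complexity of Partial-Component Sampling in multidimensional NMR

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $d$-dimensional NMR experiment offers $2^{d-1}$ complex reads at each tuple of indirect times. Nonuniform sampling (NUS) takes all of them or none, while partial-component sampling (PCS) may take any subset. We compare the best schedules of the two kinds by the number of reads per component needed for hypercomplex $\ell_1$ minimization to recover every $K$-sparse spectrum. We use the undamped, on-grid model, with arbitrary hypercomplex amplitudes, $d\ge3$, and $T\ge3$ points in each indirect dimension. Fix $K\ge4$ and let $dT\ge6K^2$. The optimal number for NUS is then of order $d\log T$. For PCS it is of order exactly $d+\log T$ when $T$ is even. When $T$ is a power of an odd prime, it lies between the orders $\log(dT)$ and $\log d\,\log(dT)$. The bounds also track the dependence on $K$, which is nearly linear.

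## 1. Introduction

The duration of a multidimensional NMR experiment is governed by the number of free induction decays (FIDs) that it records. In $d$ dimensions, each tuple of indirect times, or *indel*, carries a hypercomplex FID assembled from $2^{d-1}$ complex reads. NUS saves time by omitting whole indels. Random phase detection [2] and its generalization PCS [3] can omit individual reads.

The value of this extra freedom has been unclear. Schuyler et al. [4] reported an improvement in sampling coherence. Monajemi, Donoho, Hoch and Schuyler [1] then defined a hypercomplex coherence and proved that a small value guarantees sparse recovery by a convex program. In their three-dimensional computations, random PCS and random NUS had nearly the same coherence, and they saw no synergy from splitting the components. Monajemi and Donoho [5] studied the related effect of exhaustively sampled dimensions on phase transitions.

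General compressed sensing bounds do not settle the comparison. On a grid of $N$ indels, the restricted isometry estimates of Rudelson and Vershynin [6], Bourgain [7], and Haviv and Regev [8] apply to NUS. The recent improvement by Burstein, Iosevich and Krause [9] shows that $O(K\log K\log(2eN/K))$ indels suffice for $K$-sparse spectra. Applied directly to independently sampled components, it gives the *larger* count $O(K\log(2^dK)\log(2eN/K))$ per component. A factor $\log N$ also appears in the multi-sensor guarantees of Chun and Adcock [10]. Dense random matrices can share this logarithm among the coordinates of a block [11], but sampling schedules do not provide such measurements.

This paper shows that PCS can avoid most of the factor $\log N=(d-1)\log T$, that no NUS schedule can, and that a definite part of the factor remains for every schedule. The criterion is that of [1]: recovery of all $K$-sparse hypercomplex spectra by the convex program, in the undamped on-grid model. For fixed $K\ge4$ and $dT$ large, the best PCS schedule is shorter than the best NUS schedule by a factor of order $\min\{d,\log T\}$ when $T$ is even. For fixed $K$ and fixed odd $T$, it needs only $O(\log^2d)$ reads per component, where NUS needs order $d$.

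## 2. Sampling schedules and their cost

Throughout, $d\ge3$, $T\ge3$ and $K\ge4$ are integers, and
$$r=d-1,\qquad G=\mathbb Z_T^r,\qquad N=T^r,\qquad V=\mathbb F_2^r .$$
Logarithms are natural, and $\log^*$ is the iterated logarithm. Positive constants $c,C$ are absolute unless a dependence is indicated.

Each read is sampled exhaustively, and in quadrature, along the direct dimension. This is scheme S4 with approach A2 in [1]. A Fourier transform along that dimension splits the problem into identical copies, one for each direct frequency, so we treat one copy.

Take the generator $\mathbf i_d$ as the complex unit. The hypercomplex algebra $\mathbb H_d$ then becomes $\mathbb C^V$, and the hypercomplex modulus becomes the Euclidean norm $|\cdot|$. A spectrum is an array $x=(x_k)_{k\in G}$ with $x_k\in\mathbb C^V$. It is *$K$-sparse* if at most $K$ of the $x_k$ are nonzero. We write $\|x\|^2=\sum_k|x_k|^2$ and $\|x\|_{\mathbb H,1}=\sum_k|x_k|$. The data at the indel $t\in G$ are
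$$f_x(t)=\sum_kU_k(t)x_k,\qquad U_k(t)=\bigotimes_{j=1}^rR\Big(\frac{2\pi k_jt_j}{T}\Big),\qquad R(\alpha)=\begin{pmatrix}\cos\alpha&-\sin\alpha\\ \sin\alpha&\cos\alpha\end{pmatrix}.$$
One *read* delivers one coordinate $f_x(t,u)$, where $u\in V$.

A *PCS schedule* is any set $S\subseteq G\times V$. Its *cost* is $|S|/2^r$, the average number of reads per component. A *NUS schedule* has the form $\mathcal T\times V$, with cost $|\mathcal T|$. A schedule has *order $K$* if every $K$-sparse $x$ is the unique solution of
$$(P_{\mathbb H,1})\qquad \min\|x'\|_{\mathbb H,1}\quad\text{subject to}\quad f_{x'}=f_x\ \text{on }S .$$
Let $n_{\rm NUS}$ and $n_{\rm PCS}$ be the least costs of schedules of order $K$ in the two classes. Put
$$P=dT/6\quad(T\text{ odd}),\qquad P=\max\{2^{d-1},dT/6\}\quad(T\text{ even}).$$

**Theorem 2.1.** *The following upper bounds hold for all $K\ge4$. The lower bounds hold when also $K^2\le P$.*

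*(i) For every $T$,*
$$cK\,d\log T\le n_{\rm NUS}\le CK\log^2K\cdot d\log T .$$

*(ii) For even $T$,*
$$cK(d+\log T)\le n_{\rm PCS}\le CK\Big[\log^3K\log T+\big(\log^2K+\min\{K,\log^*d\}\big)d\Big].$$
*This upper bound holds for odd $T$ as well.*

*(iii) For odd $T$ with $w$ distinct prime factors,*
$$cK\log(dT)\le n_{\rm PCS}\le CwK\log^3K\cdot\log d\,\log(dT).$$

Part (i) is a consequence of known results, and [9] improves its $\log^2K$ to $\log K$. It is included for comparison. The lower bounds are proved in Section 3 and the upper bounds in Sections 4–6.

## 3. Lower bounds for all schedules

We use a result of Foucart, Pajor, Rauhut and Ullrich.

**Theorem 3.1** [12]. *Let $\Phi$ be a real $m\times p$ matrix. If every $2s$-sparse $\alpha\in\mathbb R^p$ minimizes $\|\alpha'\|_1$ subject to $\Phi\alpha'=\Phi\alpha$, then $m\ge s\log(p/(4s))/\log9$.*

It applies to certain families of spectra on which $(P_{\mathbb H,1})$ restricts to ordinary $\ell_1$ minimization.

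**Theorem 3.2.** *A NUS schedule of order $K$ has at least $\lfloor K/2\rfloor\log(N/(2K))/\log81$ indels. A PCS schedule of order $K$ reads every component at least $\lfloor K/4\rfloor\log(P/K)/\log9$ times.*

*Proof.* Write $e(z)=\exp(2\pi iz/T)$. The unit vector $v_0=2^{-r/2}(1,-i)^{\otimes r}$ satisfies $U_k(t)v_0=e(k\cdot t)v_0$. For $x_k=\alpha_kv_0$ with $\alpha\in\mathbb R^G$,
$$f_x(t)=\Big(\sum_k\alpha_ke(k\cdot t)\Big)v_0,\qquad \|x\|_{\mathbb H,1}=\|\alpha\|_1 .$$
A whole indel therefore supplies only two real measurements of $\alpha$. Theorem 3.1 with $s=\lfloor K/2\rfloor$ gives the first claim.

Now fix a component $u$, with basis vector $\mathbf e_u$. For $1\le j\le r$ and $1\le\ell<T/2$, place the amplitude $\frac12\alpha_{j,\ell}\mathbf e_u$, with $\alpha_{j,\ell}$ real, at both frequencies $\pm\ell$ of the $j$th coordinate axis. Then
$$f_x(t)=\Big(\sum_{j,\ell}\alpha_{j,\ell}\cos(2\pi\ell t_j/T)\Big)\mathbf e_u,\qquad \|x\|_{\mathbb H,1}=\|\alpha\|_1 .$$
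Only reads of component $u$ see this spectrum. It is $4s$-sparse when $\alpha$ is $2s$-sparse. Apply Theorem 3.1 with $s=\lfloor K/4\rfloor$ and $p=r\lfloor(T-1)/2\rfloor\ge dT/6$.

If $T$ is even, then $U_k(t)=\pm I$ for all $k\in\{0,T/2\}^r$. Spectra $x_k=\alpha_k\mathbf e_u$ on these frequencies are again seen only by component $u$. They give the same bound with $p=2^r$. ∎

When $16\le K^2\le P$, we have $N\ge P$, $N/(2K)\ge N^{1/4}$, $P/K\ge\sqrt P$ and $dT\le P^2$. The lower bounds in Theorem 2.1 follow.

## 4. Sampling in cosets of a binary code

### 4.1. Restricted isometry

We will construct schedules that satisfy
$$(1-\epsilon)n\|x\|^2\le\sum_{(t,u)\in S}|f_x(t,u)|^2\le(1+\epsilon)n\|x\|^2\quad\text{for all $K$-sparse }x. \tag{1}$$
Eldar and Mishali [11, Theorem 1] proved that (1), with sparsity $2K$ and $\epsilon<\sqrt2-1$, implies that $S$ has order $K$.

### 4.2. Coded schedules

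Fix a linear code $B\subseteq V$ with $M=|B|$ words, and a number $0<n\le N$. Let $X=G\times(V/B^\perp)$. Form $\Omega\subseteq X$ by keeping each point independently with probability $n/N$. The *coded schedule* is
$$S=\{(t,u):(t,u+B^\perp)\in\Omega\}.$$
Its cost is $|\Omega|/M$, which has mean $n$. The choice $B=\{0\}$ gives random NUS, and $B=V$ samples all reads independently.

Let $\nu$ give mass $1/N$ to each point of $X$, so that $\nu(X)=M$. Define
$$\Delta(\phi)=\sum_{\omega\in\Omega}\phi(\omega)-n\int\phi\,d\nu,\qquad \bar\nu=n\nu+(\text{counting measure on }\Omega).$$
Then $|\Delta(\phi)|\le\int|\phi|\,d\bar\nu$.

For $b\in V$ put $k^b=((-1)^{b_j}k_j)_{j\le r}$. For $\omega=(t,u)\in X$ and $y=(y_k)_{k\in G}$ with $y_k\in\mathbb C^B$, define
$$a_k(\omega)=M^{-1/2}\big((-1)^{b\cdot u}e(k^b\cdot t)\big)_{b\in B},\qquad F_y(\omega)=\sum_ka_k(\omega)y_k .$$
Here $a_k(\omega)$ is a unit row vector. Sparsity and norms of $y$ are defined as for $x$. Orthogonality of characters and Cauchy–Schwarz give
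$$\int|F_y|^2d\nu=\|y\|^2,\qquad |F_y|\le\sqrt K\,\|y\|\quad\text{if $y$ is $K$-sparse}. \tag{2}$$

**Lemma 4.1 (lifting).** *If $|\Delta(|F_y|^2)|\le\epsilon n\|y\|^2$ for all $K$-sparse $y$, then $S$ satisfies (1).*

*Proof.* Let $|u|$ denote Hamming weight. The vectors $v_b(u)=2^{-r/2}(-i)^{|u|}(-1)^{b\cdot u}$, $b\in V$, form an orthonormal basis, and $U_k(t)v_b=e(k^b\cdot t)v_b$. Write $x_k=\sum_b\hat x_k(b)v_b$.

Let $\gamma$ run over representatives of $V/B$. Define $y^\gamma$ by $y^\gamma_{k^\gamma}(b)=\hat x_k(\gamma+b)$ for $b\in B$. Each $y^\gamma$ is $K$-sparse if $x$ is, and $\sum_\gamma\|y^\gamma\|^2=\|x\|^2$. Moreover,
$$i^{|u|}f_x(t,u)=|B^\perp|^{-1/2}\sum_\gamma(-1)^{\gamma\cdot u}F_{y^\gamma}(t,u).$$
The $\gamma$ give distinct characters of $B^\perp$. Summing $|f_x|^2$ over a coset of $B^\perp$ therefore gives $\sum_\gamma|F_{y^\gamma}|^2$. Now sum over $\Omega$. ∎

### 4.3. The kernel of a single frequency

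The coherence of [1] compares different frequencies. We will instead compare different reads at one frequency:
$$a_k(\omega)a_k(\omega')^*=\kappa_k(\omega-\omega'),\qquad \kappa_k(t,u)=\mathbb E_{b\in B}\,(-1)^{b\cdot u}e(k^b\cdot t).$$
Note that $|\kappa_k|\le1$.

**Lemma 4.2 (fourth moment).** *Suppose that $4k_j\ne0$ on a set of $s$ coordinates, and that these coordinates of a uniform $b\in B$ are independent fair bits. Then $\nu\{|\kappa_k|>\sigma\}\le\sigma^{-4}(3/4)^s$ for all $\sigma>0$.*

*Proof.* Take $b^1,b^2,b^3$ independent and uniform in $B$, and put $b^4=b^1+b^2+b^3$. Expanding the fourth power gives
$$\int|\kappa_k|^4d\nu=\mathbb P\big(k^{b^1}+k^{b^2}-k^{b^3}-k^{b^4}=0\big).$$
Coordinate $j$ of this sum equals $\pm4k_j$ if $b^1_j=b^2_j\ne b^3_j$, and vanishes otherwise. On the given coordinates these events are independent, with probability $1/4$ each. So the integral is at most $(3/4)^s$, and Markov's inequality finishes the proof. ∎

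A small kernel prevents a signal from concentrating on a few reads.

**Lemma 4.3 (spikes).** *Let $I\subseteq G$, $\tau>0$ and $0<\sigma\le\tau^2/(2|I|)$. Put $\phi_k=|\kappa_k|\mathbf 1\{|\kappa_k|>\sigma\}$. Suppose that*
$$\int\phi_k(\omega-\omega')\,d\bar\nu(\omega')\le L\qquad\text{for all }\omega\in X \tag{3}$$
*and all $k\in I$. Then every unit $y$ supported on $I$ satisfies $\int_{\{|F_y|>\tau\}}|F_y|^2d\bar\nu\le2|I|L$.*

*Proof.* Let $W=\{|F_y|>\tau\}$ and let $Q$ be the integral in question. Consider the map $y'\mapsto F_{y'}$ from arrays supported on $I$ to $L^2(W,\bar\nu)$. Its product with its adjoint has the Hermitian kernel $\sum_{k\in I}\kappa_k(\omega-\omega')$. Schur's test gives $Q\le|I|(L+\sigma\bar\nu(W))$. Since $\bar\nu(W)\le Q/\tau^2$, we get $Q\le|I|L+Q/2$. ∎

We verify (3) with the following Chernoff bound. For a fixed function $\phi\ge0$ and $\lambda\ge1$,
$$\int(e^{\lambda\phi}-1)\,d\nu\le\frac L{4n}\quad\Longrightarrow\quad\mathbb P\Big(\int\phi\,d\bar\nu>L\Big)\le e^{-\lambda L/2}. \tag{4}$$
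Indeed, the hypothesis gives $n\int\phi\,d\nu\le L/4$ and $\mathbb E\exp(\lambda\sum_\Omega\phi)\le e^{L/4}$.

## 5. Sparse recovery from coded schedules

The next theorem charges the usual logarithmic price only for a subset $G_0$ of the frequencies. The other frequencies are charged at a discount $\theta_j$, provided that their kernels are small. The proof uses two concentration lemmas from the Appendix.

**Theorem 5.1.** *For each $\epsilon\in(0,1)$ there is $A=A(\epsilon)\ge1$ with the following property. Let $\emptyset\ne G_0\subseteq\dots\subseteq G_h=G$, where $h\ge0$, and let $\theta_1,\dots,\theta_h\in(0,1]$. Put $L=n/(AK)$, and assume:*

*(a) $L\ge\log^2K\log(2|G_0|)+(\log K+\min\{K,h\})\log(KM)$;*

*(b) $L\ge5^j\theta_j\log(2|G_j|)$ for $1\le j\le h$;*

*(c) with probability at least $0.9$, (3) holds for all $1\le j\le h$ and all $k\in G_j\setminus G_{j-1}$, with threshold $\sigma=\theta_j^2/(2K^2)$.*

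*Then, with probability at least $0.8$, the coded schedule has cost at most $2n$ and satisfies (1).*

*Proof.* We choose a small $\eta>0$ in terms of $\epsilon$, and then a large $A\ge\eta^{-2}$ in terms of $\eta$. Write $[z]_\theta$ for the point of $[-\theta,\theta]$ nearest to the real number $z$. Put $\theta_0=1$ and $h'=\min\{K,h\}$.

Apply Lemma A.1 to $(G_j,\theta_j)$ with $z=j+5$, for $0\le j\le h$. By (a) and (b), the quantities $Q_j$ in that lemma satisfy
$$Q_0\le\eta^2n,\qquad Q_j\le\eta^2n\,(1/h'+4^{-j})\quad(j\ge1).$$
Apply Lemma A.2 to $G_0$, as (a) permits. With probability at least $0.8$, all these conclusions hold together with the event in (c). In particular, $|\Omega|\le2nM$.

Let $\Theta$ be the supremum of $|\Delta(|F_y|^2)|/n$ over $K$-sparse $y$ with $\|y\|\le1$. It is finite, and each such $y$ satisfies $\int|F_y|^2d\bar\nu\le(2+\Theta)n$.

Fix such a $y$. Write $y=\sum_jy^j$, with $y^0$ supported in $G_0$ and $y^j$ supported on $K_j$ frequencies of $G_j\setminus G_{j-1}$, where $\sum_jK_j\le K$. For each $j\ge1$ with $y^j\ne0$, put
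$$f_j=F_{y^j}/\|y^j\|,\qquad g_j=F_{y^0+\dots+y^{j-1}+y^j/2}.$$
Both come from $K$-sparse arrays of norm at most one supported in $G_j$. Expanding the square gives
$$|F_y|^2=|F_{y^0}|^2+2\sum_{j\ge1}\|y^j\|\operatorname{Re}(f_j\bar g_j). \tag{5}$$

For the first term, use $|z|^2=[\,|z|^2]_1+(|z|^2-1)_+$. Lemmas A.1 and A.2 give
$$|\Delta(|F_{y^0}|^2)|\le C\eta(2+\Theta)n .$$

For the other terms, the bound $|g_j|\le\sqrt K$ implies
$$\big|\operatorname{Re}(f_j\bar g_j)-[\operatorname{Re}(f_j\bar g_j)]_{\theta_j}\big|\le|f_j||g_j|\,\mathbf 1\{|f_j|>\theta_j/\sqrt K\}.$$
Lemma A.1 bounds the clipped product. Cauchy–Schwarz in $L^2(\bar\nu)$ and Lemma 4.3, with $\tau=\theta_j/\sqrt K$, bound the remainder. Thus
$$|\Delta(\operatorname{Re}(f_j\bar g_j))|\le C\eta n\big(h'^{-1/2}+2^{-j}\big)+\sqrt{2K_jL(2+\Theta)n}.$$

At most $h'$ of the $y^j$ with $j\ge1$ are nonzero. Hence $\sum_{j\ge1}\|y^j\|\le\sqrt{h'}$, and also $\sum_{j\ge1}\|y^j\|\sqrt{K_j}\le\sqrt K$. Substituting in (5) and using $KL\le\eta^2n$, we obtain
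$$\Theta\le C\eta(2+\Theta)$$
with an absolute constant $C$. For small $\eta$ this gives $\Theta\le\epsilon$, and Lemma 4.1 applies. ∎

## 6. Two constructions

In this section $\epsilon\in(0,1)$ is fixed, and $A$ and $L$ are as in Theorem 5.1. We choose a large constant $C_1$ in terms of $A$, and then a large constant $C_\epsilon$ in terms of both.

### 6.1. Independent components

**Theorem 6.1.** *Let $B=V$ and*
$$C_\epsilon K\Big[\log^3K\log T+\big(\log^2K+\min\{K,\log^*d\}\big)d\Big]\le n\le N .$$
*With probability at least $0.8$, the coded schedule has cost at most $2n$ and satisfies (1).*

*Proof.* Put $H=d+\log T$, and call $s(k)=\#\{j:4k_j\ne0\}$ the weight of $k$. At most four residues satisfy $4k_j=0$. So, for $s\ge1$,
$$\#\{k:s(k)\le s\}\le8^rT^s\le e^{3sH}. \tag{6}$$
Define
$$s_0=C_1\log K,\qquad s_j=\exp(s_{j-1}/200),\qquad G_j=\{k:s(k)\le s_j\},$$
and put $\theta_j=s_j^{-2}$ for $j\ge1$. Let $h$ be the first index with $s_h\ge r$. For large $C_1$ we have $s_j\ge5^j$ and $s_{j+2}\ge e^{s_j}$, so $h\le C\log^*d$.

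Condition (a) follows from $\log(2|G_0|)\le3d+s_0\log T$ and $\log M\le d$. Condition (b) follows from $5^j\theta_j\log(2|G_j|)\le4H$.

For (c), let $k\in G_j\setminus G_{j-1}$ have weight $s>s_{j-1}$. Its threshold satisfies
$$\sigma=\frac{e^{-s_{j-1}/50}}{2K^2}\ge e^{-s/20}.$$
Take $\lambda=s/20\ge1$. Lemma 4.2 gives
$$\int(e^{\lambda\phi_k}-1)\,d\nu\le e^{s/20}e^{s/5}(3/4)^s\le e^{-s/30}\le\frac1{4AK}=\frac L{4n}.$$
So (4) applies to each function $\phi_k(\omega-\cdot)$.

This function depends on $\omega=(t,u)$ only through $u$ and the vector $(k_1t_1,\dots,k_rt_r)$, which has weight at most $s$. By (6), the frequencies of weight $s$ give at most $2^re^{6sH}\le e^{7sH}$ such functions. The event in (c) therefore fails with probability at most
$$\sum_{s\ge1}\exp(7sH-sL/40)\le0.1 .$$
Theorem 5.1 completes the proof. ∎

### 6.2. Grids of odd length

For even $T$, the Nyquist frequencies in Theorem 3.2 force a cost linear in $d$. An odd grid has no such frequencies, and a code of small dimension takes advantage of this.

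Put $D=\lceil C_1\log(Kd)\rceil$. Choose $B$ so that any set of at most $2D$ coordinates of a uniform $b\in B$ consists of independent fair bits, and
$$M\le d^{3D}.$$
The Gilbert–Varshamov construction supplies such a code. Take $d^{2D}<2^q\le2d^{2D}$, and choose $r$ columns in $\mathbb F_2^q$ successively, none a sum of fewer than $2D$ earlier ones. Let $B$ be the row space.

**Theorem 6.2.** *Let $T$ be odd, with $w$ distinct prime factors. Let $B$ be as above and*
$$C_\epsilon wK\log^3K\,\log d\,\log(dT)\le n\le N .$$
*With probability at least $0.8$, the coded schedule has cost at most $2n$ and satisfies (1).*

In this subsection the weight of $k$ is
$$s(k)=\max_{p\mid T,\ p\text{ prime}}\#\{j:\ p\text{ divides the order of }k_j\text{ in }\mathbb Z_T\}.$$
Lemma 4.2 is now guaranteed to apply to only $2D$ coordinates of $k$. The union bound needs an estimate that keeps improving as the weight grows.

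The next lemma provides one by combining three classical ideas. These are dimension counting for polynomials in odd characteristic, as in Smolensky [13]; the translation argument behind uncertainty principles for group codes (see [14]); and Riesz products.

**Lemma 6.3 (exponential moment).** *If $T$ is odd and $s=s(k)\ge6D$, then $\int e^{s|\kappa_k|/24}\,d\nu\le11M$.*

*Proof.* Choose a prime $p$ and a set $\Lambda$ of $s$ coordinates attaining the weight. Put $\rho=\lfloor s/6\rfloor\ge s/12$ and
$$\pi(b)=\big((-1)^{b_j}\big)_{j\in\Lambda}\in\mathbb F_p^\Lambda .$$

We first show that, for every subspace $W\subseteq\mathbb F_p^\Lambda$ of dimension at most $\rho$, the set $E=\{b\in B:\pi(b)\in W\}$ satisfies
$$|E|/M\le3^{-D}. \tag{7}$$
Consider $\chi_I(b)=\prod_{j\in I}(-1)^{b_j}$ for $I\subseteq\Lambda$ with $|I|=D$. Since $p$ is odd and any $2D$ coordinates are independent, these are distinct characters $B\to\mathbb F_p^\times$. They are therefore linearly independent over $\mathbb F_p$. So there is a set $Z\subseteq B$ of size $\binom sD$ for which the matrix $(\chi_I(b))_{b\in Z,\,I}$ is invertible.

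Translating $Z$ only changes the signs of columns. By averaging, some translate meets $E$ in at least $\binom sD|E|/M$ points. The restrictions of the $\chi_I$ to $E$ thus span a space of at least that dimension.

On $E$, however, each $\chi_I$ is a polynomial of degree at most $D$ in the coordinates of $\pi(b)$ with respect to a basis of $W$. Hence
$$\frac{|E|}M\le\binom{\rho+D}D\Big/\binom sD\le\Big(\frac{\rho+D}s\Big)^D\le3^{-D},$$
which is (7).

Now fix $u$ and $\zeta\in\{\pm1,\pm i\}$. With $t$ uniform in $G$ and $b^1,\dots,b^\rho$ independent and uniform in $B$,
$$\mathbb E_t\big(1+\operatorname{Re}\zeta\kappa_k(t,u)\big)^\rho=\mathbb E_{b^1,\dots,b^\rho}\,\mathbb E_t\prod_{l=1}^\rho\Big(1+\operatorname{Re}\big[\zeta(-1)^{b^l\cdot u}e(k^{b^l}\cdot t)\big]\Big). \tag{8}$$
Call $l$ *redundant* if $\pi(b^l)$ lies in the span of its predecessors. All factors lie in $[0,2]$, and we bound the redundant ones by $2$.

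The product of the remaining factors has mean one over $t$. Indeed, any further contribution requires a nontrivial relation $\sum_l\delta_lk^{b^l}=0$ among the remaining indices, with $\delta_l\in\{0,\pm1\}$. For $j\in\Lambda$, the order of $k_j$, and hence $p$, would then divide $\sum_l\delta_l(-1)^{b^l_j}$. This contradicts the linear independence of the remaining $\pi(b^l)$.

By (7), each index is redundant with probability at most $3^{-D}$, conditionally on its predecessors. Since $3^D\ge r$, the quantity (8) is at most $(1+3^{-D})^\rho\le e$. Finally,
$$\sum_\zeta(1+\operatorname{Re}\zeta\kappa_k)^\rho\ge\big(1+|\kappa_k|/\sqrt2\big)^\rho\ge e^{\rho|\kappa_k|/2}\ge e^{s|\kappa_k|/24}.$$
Summing over the $M$ cosets $u$ bounds the integral by $4eM\le11M$. ∎

*Proof of Theorem 6.2.* Apply Theorem 5.1 with $h=1$, $G_0=\{k:s(k)<6D\}$ and $\theta_1=1/d$.

A frequency of weight at most $s$ has at most $ws$ nonzero coordinates. There are at most $(dT)^{ws}$ vectors with so few nonzero coordinates. Thus
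$$\log(2|G_0|)\le7Dw\log(dT),\qquad\log(KM)\le4D\log d .$$
Since $D\le3C_1\log K\log d$, condition (a) holds. Condition (b) holds because $\theta_1\log(2N)\le\log T$.

For (c), let $k$ have weight $s\ge6D$. The threshold is $\sigma=1/(2K^2d^2)\ge e^{-D/16}$. As $T$ is odd, $4k_j\ne0$ whenever $k_j\ne0$. Applying Lemma 4.2 to $2D$ such coordinates gives
$$\nu\{\phi_k>0\}\le e^{D/4}(3/4)^{2D}\le e^{-D/4}.$$
Put $\alpha=1/(100\log d)$ and $\lambda=\alpha s/24\ge1$. Since $11M\le d^{4D}$, Hölder's inequality and Lemma 6.3 give
$$\int(e^{\lambda\phi_k}-1)\,d\nu\le(11M)^\alpha\,\nu\{\phi_k>0\}^{1-\alpha}\le e^{D/25-0.99D/4}\le e^{-D/5}\le\frac L{4n}.$$

Counting as in Theorem 6.1, the frequencies of weight $s$ give at most $M(dT)^{2ws}\le(dT)^{3ws}$ functions $\phi_k(\omega-\cdot)$. By (4), the event in (c) fails with probability at most
$$\sum_{s\ge1}\exp\Big(3ws\log(dT)-\frac{sL}{4800\log d}\Big)\le0.1 .$$
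Theorem 5.1 completes the proof. ∎

### 6.3. Proof of Theorem 2.1

The lower bounds were proved in Section 3. For the upper bounds, take $\epsilon=1/4$ and sparsity $2K$, and use Section 4.1. Theorems 6.1 and 6.2 give (ii) and (iii). Theorem 5.1 with $B=\{0\}$ and $h=0$ gives (i). If the required $n$ exceeds $N$, use the complete schedule, which has cost $N$ and recovers every spectrum. ∎

## 7. Discussion

The near equality of PCS and NUS observed in three dimensions [1] does not persist for optimal schedules as $d$ and $T$ grow. For fixed $K\ge4$ and $K^2\le P$, Theorem 2.1 gives the following orders of magnitude.

| Class of schedules | Least cost for order $K$ |
|---|---|
| NUS | $d\log T$ |
| PCS, $T$ even | $d+\log T$ |
| PCS, $T$ an odd prime power | between $\log(dT)$ and $\log d\,\log(dT)$ |

For even $T$ and fixed $K$, independent sampling of the reads is therefore optimal up to a constant factor. The axial and Nyquist spectra of Section 3 account for the whole order of its cost.

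The separation also appears in the hypercomplex coherence $\mu_{\mathbb H}$ of [1], with each block normalized by a scalar. Under (1), the off-diagonal Gram blocks have norm at most $\epsilon n$, and the diagonal blocks have least singular value at least $(1-\epsilon)n$. Hence $\mu_{\mathbb H}\le\epsilon/(1-\epsilon)$. By Theorem 6.1 with $K=4$, PCS reaches any fixed coherence $\mu>0$ at cost $O_\mu(d+\log T)$. A NUS schedule with $\mu_{\mathbb H}<1/7$ has order $4$ by the recovery theorem in [1, §6]. By Theorem 3.2, its cost is at least $\log(T^{d-1}/8)/\log9$.

## 8. Concluding remarks

We have determined the order of the least cost of PCS for even $T$, fixed $K\ge4$ and $K^2\le P$. When $K$ grows, the bounds differ by powers of $\log K$ and by the term $\min\{K,\log^*d\}$. For odd $T$ and fixed $K$, a factor $w\log d$ remains, and we do not know whether the order $\log(dT)$ is always attainable.

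The constants are large, so the results do not rank the methods for particular experiments in three or four dimensions. They also concern all hypercomplex amplitudes, as the recovery theorem of [1] does. The NUS lower bound uses the amplitude $v_0$, which is a zero divisor of $\mathbb H_d$. We make no claim of a separation when amplitudes are restricted to be real or factorizable.

## Appendix

We keep the notation of Section 4.2 and use three standard inequalities.

- **Matrix Bernstein** [15]. Let $Z_i$ be independent centered $m\times m'$ matrices of norm at most $R$. If $\sum\mathbb EZ_iZ_i^*$ and $\sum\mathbb EZ_i^*Z_i$ have norm at most $v$, then
$$\mathbb E\Big\|\sum Z_i\Big\|\le\sqrt{2v\log(m+m')}+\tfrac R3\log(m+m').$$
- **Matrix Chernoff** [15]. Let $Z_i$ be independent positive semidefinite $M\times M$ matrices of norm at most one, with $\sum\mathbb EZ_i=nI$. Then $\mathbb P(\|\sum Z_i\|\ge2n)\le M(e/4)^n$.
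- **Talagrand** [16]. Let $Z=\sup|\Delta(\phi)|$ over a family of real functions with $|\phi|\le\theta$ and $n\int\phi^2d\nu\le v$. With probability at least $1-e^{-z}$, we have $Z\le2\mathbb EZ+C(\sqrt{vz}+\theta z)$.

For nonempty $G'\subseteq G$, let $\Sigma(G')$ be the set of $K$-sparse $y$ supported in $G'$ with $\|y\|\le1$.

**Lemma A.1 (clipped products).** *Let $\theta,z>0$ and $Q=K\log(KM)+\theta(K\log(2|G'|)+z)$. With probability at least $1-e^{-z}$,*
$$\big|\Delta\big([\operatorname{Re}(F_y\bar F_{y'})]_\theta\big)\big|\le C\big(\sqrt{nQ}+Q\big)\qquad\text{for all }y,y'\in\Sigma(G').$$

*Proof.* Fix nonempty supports $I,I'\subseteq G'$ of size at most $K$, and let $Z$ be the supremum over those supports. Let $a_I$ be the concatenation of the $a_k$, $k\in I$. Symmetrization and the contraction principle [17, Theorem 4.12] give, with independent random signs $\varepsilon_\omega$,
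$$\mathbb EZ\le4\,\mathbb E\Big\|\sum_{\omega\in\Omega}\varepsilon_\omega\,a_{I'}(\omega)^*a_I(\omega)\Big\|.$$
By (2), matrix Bernstein applies with $R=K$, $v=nK$ and $m+m'\le2KM$. So $\mathbb EZ\le C(\sqrt{nQ}+Q)$.

Each clipped product $\phi$ satisfies $\int\phi^2d\nu\le\theta\int|F_yF_{y'}|\,d\nu\le\theta$. Apply Talagrand's inequality with $v=n\theta$, and with $z+2K\log|G'|$ in place of $z$. A union bound over the at most $|G'|^{2K}$ pairs of supports finishes the proof. ∎

The last lemma uses Maurey's sampling method at each amplitude level, in the manner of [6–8]. The amplitudes inside a block are handled by Gaussian smoothing and a relative-entropy inequality, as in [18].

**Lemma A.2 (large values).** *Let $0<\eta<1/2$ and $n\ge C_\eta K\log K\,[\log K\log(2|G'|)+\log(KM)]$. With probability at least $0.95$, we have $|\Omega|\le2nM$ and*
$$\big|\Delta\big((|F_y|^2-1)_+\big)\big|\le C\eta\Big(n+\int|F_y|^2d\bar\nu\Big)\qquad\text{for all }y\in\Sigma(G').$$

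*Proof.* By matrix Chernoff, with probability at least $0.97$,
$$\Big\|\sum_{\omega\in\Omega}a_k(\omega)^*a_k(\omega)\Big\|\le2n\qquad\text{for all }k\in G'. \tag{9}$$
Taking a trace gives $|\Omega|\le2nM$, and hence $\bar\nu(X)\le3nM$.

*Levels.* Let $\tau$ run over the powers of two in $[1,\sqrt K)$, and set
$$\psi_\tau(z)=\min\{|z|^2,4\tau^2\}-\min\{|z|^2,\tau^2\}.$$
This function is $4\tau$-Lipschitz, takes values in $[0,3\tau^2]$, and vanishes for $|z|\le\tau$. For $|z|\le\sqrt K$ we have $\sum_\tau\psi_\tau(z)=(|z|^2-1)_+$.

*A random approximation.* At level $\tau$, put
$$J=\Big\lceil\frac{64K\log(2K/\eta)}{(\eta\tau)^2}\Big\rceil,\qquad\sigma^2=\frac{J(\eta\tau)^2}{4K\log(KM/\eta)}.$$
Given a nonzero $y\in\Sigma(G')$, draw frequencies $\ell_1,\dots,\ell_J$ independently, choosing $k$ with probability $|y_k|/\|y\|_{\mathbb H,1}$. Set
$$p_i=\frac{\|y\|_{\mathbb H,1}}{\sqrt K}\,\frac{y_{\ell_i}}{|y_{\ell_i}|},\qquad g=\frac{\sqrt K}J\sum_{i=1}^Ja_{\ell_i}(p_i+\sigma\xi_i),$$
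where the $\xi_i$ are independent standard complex Gaussian vectors in $\mathbb C^B$. Write $\mathbb E_y$ and $\mathbb P_y$ for this auxiliary randomness. Then $|p_i|\le1$ and $\mathbb E_yg=F_y$.

Put $q(\omega)=\mathbb E_y|a_{\ell_1}(\omega)p_1|^2\le1$. By (2) and (9), $\int q\,d\bar\nu\le3n$.

Fix $\omega$. The Gaussian part of $g(\omega)$ has variance $K\sigma^2/J$. Its modulus therefore exceeds $\eta\tau/2$ with probability $\eta/(KM)$.

Let $Y$ be the real or imaginary part of the rest of $g(\omega)-F_y(\omega)$. It is a sum of independent centered terms bounded by $2\sqrt K/J$, with total variance at most $Kq/J$. Put
$$\beta=\eta\tau/4,\qquad\lambda=J\beta/(2K),\qquad\alpha=J\beta^2/(4K)\ge\log(2K/\eta).$$
The inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives $\mathbb E_y\cosh(\lambda Y)\le e^{\alpha q}\le1+q(e^\alpha-1)$. Since $\lambda\beta=2\alpha$,
$$\mathbb P_y(|Y|>\beta)\le\frac{q(e^\alpha-1)}{\cosh(2\alpha)-1}\le\frac{2q}{e^\alpha-1}\le\frac{2q\eta}K .$$

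Thus $|g-F_y|\le\eta\tau$ at $\omega$, except with probability at most $\eta(4q+1/M)/K$. The error $\mathcal E_\tau=\mathbb E_y|\psi_\tau(g)-\psi_\tau(F_y)|$ consequently satisfies
$$\mathcal E_\tau\le4\eta\tau^2\mathbf 1\{|F_y|\ge\tau/2\}+\frac{3\eta\tau^2}K\Big(4q+\frac1M\Big).$$
Summing the geometric series gives
$$\sum_\tau\int\mathcal E_\tau\,d\bar\nu\le C\eta\Big(n+\int|F_y|^2d\bar\nu\Big). \tag{10}$$

*Uniformity in $y$.* As a reference law for the parameters $(\ell_i,\,p_i+\sigma\xi_i)_{i\le J}$ of $g$, take independent uniform frequencies in $G'$ and vectors $\sigma\xi_i$. This law does not depend on $y$ or $\Omega$. The relative entropy of the law associated with $y$, with respect to this reference law, is at most
$$\mathcal H_\tau=J\big(\log|G'|+\sigma^{-2}\big)\le\frac{C'_\eta K}{\tau^2}\big[\log K\log|G'|+\log(KM)\big].$$

For a fixed function $\phi$ with values in $[0,1]$, independence of the sampled points gives
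$$\mathbb E\exp\Big(\pm\eta\Delta(\phi)-\eta^2n\int\phi\,d\nu\Big)\le1 .$$
Take $\phi=\psi_\tau(g)/(3\tau^2)$ and average over the reference law. By Markov's inequality, with probability at least $0.98$, this average of exponentials is at most $100K$ for both signs and all levels.

Now use the variational inequality $\mathbb E_{\mathsf P}\Psi\le\mathrm{KL}(\mathsf P\|\mathsf P_0)+\log\mathbb E_{\mathsf P_0}e^\Psi$. It gives, simultaneously for all $y$ and $\tau$,
$$|\mathbb E_y\Delta(\psi_\tau(g))|\le\eta n\,\mathbb E_y\!\int\psi_\tau(g)\,d\nu+\frac{3\tau^2}\eta\big(\mathcal H_\tau+\log(100K)\big).$$
Replace $g$ by $F_y$ on both sides and sum over the levels. This yields
$$\big|\Delta\big((|F_y|^2-1)_+\big)\big|\le\eta n+2\sum_\tau\int\mathcal E_\tau\,d\bar\nu+\frac3\eta\sum_\tau\tau^2\big(\mathcal H_\tau+\log(100K)\big).$$
There are $O(\log K)$ levels and $\sum_\tau\tau^2\le4K/3$. So the last term is at most $\eta n$ when $C_\eta$ is large. Together with (10), this proves the lemma. ∎
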